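# On the maximal deviation in multivariate nonparametric regression: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

For local polynomial regression with a deterministic, multivariate design, Proksch (2013) showed that the maximal deviation of the estimator from its mean has a Gumbel limit. We give a short proof, in every dimension and under weaker assumptions, which uses no strong approximation and no result from the extreme value theory of Gaussian fields. For normal errors we count the small cells in which the field is higher than in all cells nearby. The limit then follows from a single Gaussian integral. General errors are reduced to normal ones by a Taylor expansion.

*Keywords and Phrases:* Confidence bands, Gumbel distribution, Lindeberg method, Multivariate regression, Poisson approximation.

*AMS Subject Classification:* 62E20, 62G08, 60G70

## 1 Introduction

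Statements about the global shape of a regression function require confidence sets that are valid at all points at once. Their width is governed by the largest standardized error of an estimator. We study this error in the model

$$Y_{\mathbf i}=f(t_{\mathbf i})+\varepsilon_{\mathbf i},\qquad \mathbf i\in\{1,\dots,n\}^d, \tag{1}$$

with fixed points $t_{\mathbf i}\in[0,1]^d$ and i.i.d. errors of mean zero and variance $\sigma^2>0$.

The classical approach is due to Bickel and Rosenblatt (1973). It approximates the estimator by a stationary Gaussian process and then applies an extreme value theorem. Rosenblatt (1976) and Konakov and Piterbarg (1984) treated multivariate problems in this way, and Eubank and Speckman (1993) treated a univariate fixed design. For model (1) the limit theorem is due to Proksch (2013, Theorems 1 and 2). Her proof passes through seven processes and rests on two substantial results, the strong approximation of Rio (1993) and a limit theorem of Piterbarg (1996). Reduction to a stationary process is still in use, see Kim and Choi (2026).

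Alternatives to both results are known. Strong approximation can be avoided by the coupling of suprema of Chernozhukov et al. (2014), and stationarity by limit theorems such as that of Qiao and Polonik (2015). The Gaussian extreme value problem then remains inside the cited theorem. Its standard solution, the double sum method, needs a limit over block lengths and a bound for joint exceedances in nearby blocks; Dębicki et al. (2026) give a concise account. Beliaev and Hegde (2026) obtain a Poisson limit for high local maxima from Piterbarg's tail asymptotics, normal comparison and Kac–Rice estimates. Chan and Lai (2006) and Nardi et al. (2008) treat approximately Gaussian fields directly, by moderate deviations and a change of measure.

In this paper we prove Proksch's theorem, including its Gaussian part, without any of these results. At level $u$ we cut the rescaled domain into cells of side about $1/u$. A cell is counted if its maximum exceeds both $u$ and the maxima of all cells within a fixed distance. Two nearby cells are never both counted, and two distant cells have independent maxima, so no joint tail of correlated variables has to be estimated. The probability that a cell is counted reduces to the integral of a constant over a parallelepiped. Apart from basic calculus and probability, the only tool is Morrey's inequality.

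The ingredients have earlier sources. Conditioning on a high value, with the domination argument that accompanies it, goes back to Pickands (1969); see Dębicki et al. (2026, Section 2.1). Representing a cluster of exceedances by one of its members is the declumping idea of Aldous (1989) and Arratia et al. (1989). Our Poisson estimate is an elementary version of the bound in the latter paper, which Chang et al. (2026) also apply to kernel regression. Lindeberg's method for a smoothed maximum appears in Chatterjee (2005), the stability of its derivatives in Chernozhukov et al. (2013), and randomized replacement in Deng and Zhang (2020). Our contribution is to choose the counted events so that these ideas give a short and complete proof.

Section 2 lists the assumptions and compares them with the original ones. The results are stated in Section 3 and proved in Section 4.

## 2 General setup and assumptions

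Let $d\ge1$ and let $h=(h_1,\dots,h_d)$ be bandwidths depending on $n$. Products and quotients of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm. Put

$$N=n^d,\qquad H=h_1\cdots h_d,\qquad m=NH,\qquad \eta_n=h_{\max}+\frac1{nh_{\min}}.$$

The letters $c,C$ denote positive constants independent of $n$ and of the location. All estimates are meant for sufficiently large $n$.

**Assumption 1.** *The kernel $K\in C^1(\mathbb R^d)$ is nonnegative, vanishes outside $[-1,1]^d$ and is not identically zero.*

**Assumption 2.** *The design points are $t_{\mathbf i}=(t_{1,i_1},\dots,t_{d,i_d})$, where*

$$\int_0^{t_{j,i}}g_j(v)\,dv=\frac{i}{n+1}$$

*and $g_1,\dots,g_d$ are Lipschitz probability densities on $[0,1]$, bounded away from zero. We write $g(x)=\prod_j g_j(x_j)$.*

**Assumption 3.**

*(i) $H\to0$ and $\eta_n\log(1/H)\to0$.*

*(ii) For some $r>2$ we have $\mathbb E|\varepsilon_{\mathbf i}|^r<\infty$ and $N^{1/r}m^{-1/2}\log^6n\to0$.*

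**Remark 1.** These assumptions follow from those of Proksch (2013, Theorem 2). Her conditions on $K$ and $g_j$ imply Assumptions 1 and 2. Besides $H\to0$, which is tacit there, she requires

$$r>\frac{2d}{d-\gamma},\qquad \sqrt{\log n}\,\Big(\frac1{n^\gamma H}+\sum_j\frac1{nh_j^d}\Big)\to0,\qquad \sum_jh_j\le LH^{1-l}$$

for some $\gamma\in(0,1]$ with $\gamma\ne d$, some $l\in(0,1)$ and some $L<\infty$. Then $m\ge n^{d-\gamma}$ and $d/r<(d-\gamma)/2$, which gives (ii). For (i), note that $h_{\max}\log(1/H)\le LH^{1-l}\log(1/H)\to0$. Moreover $\log(1/H)\le\log n$, while $nh_{\min}\ge n^{1-1/d}$ if $d\ge2$ and $nh_{\min}\ge n^{1-\gamma}$ if $d=1$.

## 3 Multivariate nonparametric regression

### 3.1 Notation and auxiliary results

Let $U(v)$ be the column vector of the monomials $v^{\boldsymbol\alpha}/\boldsymbol\alpha!$ with $|\boldsymbol\alpha|\le k$, and let $V=UK$. Throughout we use the rescaled variables $y=x/h$ and $y_{\mathbf i}=t_{\mathbf i}/h$. The local polynomial estimator of order $k$ is $\hat f_n(x)=\sum_{\mathbf i}W_{\mathbf i}(x)Y_{\mathbf i}$, where

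$$W_{\mathbf i}(x)=\frac1mU(0)^T\mathsf B_n(y)^{-1}V(y_{\mathbf i}-y),\qquad \mathsf B_n(y)=\frac1m\sum_{\mathbf i}(VU^T)(y_{\mathbf i}-y).$$

The matrix $\mathsf B=\int UU^TK$ is positive definite, because a nonzero polynomial cannot vanish on the open set $\{K>0\}$. Define

$$\widetilde K=U(0)^T\mathsf B^{-1}V,\qquad s(x)=\frac{\sigma\|\widetilde K\|_2}{\sqrt{g(x)}},\qquad \psi=\frac{\widetilde K}{\|\widetilde K\|_2},\qquad \Lambda=\int\nabla\psi\,\nabla\psi^T.$$

Here $\widetilde K\ne0$ since $\int\widetilde K=1$. The matrix $\Lambda$ is positive definite, because a compactly supported function that is constant in some direction is zero.

Fix $\delta\in(0,1/2)$. Let $T=\{x/h:x\in[\delta,1-\delta]^d\}$, and define $T^+$ in the same way with $\delta/2$ in place of $\delta$. The following lemma says that the unit vectors

$$a(y)=\frac{W(x)}{\|W(x)\|}\in\mathbb R^N$$

behave like the translates $\psi_y=\psi(\cdot-y)$ in $L^2(\mathbb R^d)$.

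**Lemma 1.** *Under Assumptions 1–3 the map $a$ is well defined and continuously differentiable on $T^+$. Uniformly in $y,y'\in T^+$:*

*(i) $m\sigma^2\|W(x)\|^2=s^2(x)\,(1+O(\eta_n))$;*

*(ii) $|a_{\mathbf i}(y)|+\|\nabla a_{\mathbf i}(y)\|\le Cm^{-1/2}$, and $a_{\mathbf i}(y)=0$ except for the $O(m)$ indices with $\|y_{\mathbf i}-y\|_\infty\le1$;*

*(iii) for $|\boldsymbol\alpha|,|\boldsymbol\alpha'|\le1$,*

$$\langle\partial^{\boldsymbol\alpha}a(y),\partial^{\boldsymbol\alpha'}a(y')\rangle=\langle\partial_y^{\boldsymbol\alpha}\psi_y,\partial_{y'}^{\boldsymbol\alpha'}\psi_{y'}\rangle_{L^2}+o(1).$$

### 3.2 The limit theorem and its implications

**Theorem 1.** *Let Assumptions 1–3 hold and put*

$$C_d=\frac{(1-2\delta)^d\sqrt{\det\Lambda}}{(2\pi)^{(d+1)/2}},\qquad l_n=\sqrt{2\log(C_d/H)}+(d-1)\frac{\log\big(2\log(C_d/H)\big)}{2\sqrt{2\log(C_d/H)}}.$$

*Then, for every $\kappa\in\mathbb R$,*

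$$\lim_{n\to\infty}\mathbb P\Big(l_n\Big(\sup_{x\in[\delta,1-\delta]^d}\frac{\sqrt m\,|\hat f_n(x)-\mathbb E\hat f_n(x)|}{s(x)}-l_n\Big)<\kappa\Big)=e^{-2e^{-\kappa}}.$$

**Remark 2.** By Remark 1 this contains Theorems 1 and 2 of Proksch (2013). Two misprints in her Theorem 2 are corrected here. The supremum extends over $[\delta,1-\delta]^d$, and the factor in front of $\int\widetilde K\,\partial_i\partial_j\widetilde K$ in her matrix $\Lambda_2$ should be $-\|\widetilde K\|_2^{-2}$. Integration by parts then gives $\Lambda_2=\Lambda$. For $d=2$ our constant is exactly that of her Theorem 1.

Undersmoothing turns the theorem into a confidence band.

**Corollary 1.** *Suppose in addition that $f$ has derivatives of order $k$ which are Hölder continuous with exponent $\vartheta\in(0,1]$, and that $h_{\max}^{k+\vartheta}\sqrt{m\log n}\to0$. For $\alpha\in(0,1)$ let $\kappa_\alpha=-\log(-\frac12\log(1-\alpha))$. Then*

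$$\mathbb P\Big(|\hat f_n(x)-f(x)|\le\Big(l_n+\frac{\kappa_\alpha}{l_n}\Big)\frac{s(x)}{\sqrt m}\ \text{ for all }x\in[\delta,1-\delta]^d\Big)\to1-\alpha.$$

## 4 Proofs

### 4.1 Proof of the auxiliary result

**Proof of Lemma 1.** For a continuous function $\varphi$ supported in $[-1,1]^d$, with modulus of continuity $\omega_\varphi$, put $S_\varphi(y)=m^{-1}\sum_{\mathbf i}\varphi(y_{\mathbf i}-y)$. With $t_{j,0}=0$, each box $\prod_j(t_{j,i_j-1},t_{j,i_j}]$ has $g$-mass $(n+1)^{-d}$, and after rescaling it has diameter $O(\eta_n)$. Hence only $O(m)$ indices satisfy $\|y_{\mathbf i}-y\|_\infty\le1$, and

$$\begin{aligned}S_\varphi(y)&=(1+1/n)^d\int_{[-2,2]^d}\varphi\big(v+O(\eta_n)\big)\,g(x+hv)\,dv\\&=g(x)\int\varphi+O\big(\omega_\varphi(C\eta_n)+\eta_n\|\varphi\|_\infty\big).\end{aligned} \tag{2}$$

If $\varphi\in C^1$, the error is $O(\eta_n)$. In that case also $\nabla S_\varphi=-S_{\nabla\varphi}=o(1)$, because $\int\nabla\varphi=0$.

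Apply this to the entries of $\mathsf B_n=S_{VU^T}$ and of $S_{VV^T}$. It follows that $\mathsf B_n$ is invertible and that $b=\mathsf B_n^{-1}U(0)$ satisfies

$$b=\frac{\mathsf B^{-1}U(0)}{g(x)}+O(\eta_n),\qquad m\|W\|^2=b^TS_{VV^T}b=\frac{\|\widetilde K\|_2^2}{g(x)}+O(\eta_n).$$

This proves (i). The first derivatives in $y$ of $b$ and of $b^TS_{VV^T}b$ are $o(1)$. Since

$$a_{\mathbf i}(y)=\frac{b^TV(y_{\mathbf i}-y)}{(m\,b^TS_{VV^T}b)^{1/2}},$$

we obtain, uniformly and for $|\boldsymbol\alpha|\le1$,

$$\partial^{\boldsymbol\alpha}a_{\mathbf i}(y)=\frac{\partial_y^{\boldsymbol\alpha}\psi_y(y_{\mathbf i})+o(1)}{\sqrt{m\,g(x)}}\;\mathbf 1\{\|y_{\mathbf i}-y\|_\infty\le1\}. \tag{3}$$

This proves (ii). If $\|y-y'\|_\infty>2$, both inner products in (iii) vanish. Otherwise $g(hy')/g(hy)\to1$, and (iii) follows from (3) and from (2), applied to the uniformly bounded, equicontinuous functions $\varphi(v)=\partial^{\boldsymbol\alpha}\psi(v)\,\partial^{\boldsymbol\alpha'}\psi(v+y-y')$. □

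### 4.2 Proofs of Theorem 1 and Corollary 1

We may assume $\sigma=1$. For $e\in\mathbb R^N$ put

$$M(e)=\max_{y\in T}|\langle a(y),e\rangle|.$$

Let $\zeta$ be a standard normal vector in $\mathbb R^N$ and let $Z(y)=\langle a(y),\zeta\rangle$. Lemma 2 describes $Z$ near one point, Lemma 3 computes the contribution of one cell, and Lemma 4 gives the limit law of $M(\zeta)$. Lemma 5 transfers this law to $M(\varepsilon)$.

Fix $\kappa\in\mathbb R$ and write

$$u=l_n+\frac\kappa{l_n},\qquad \nu_n=\frac{2e^{-u^2/2}}{u\sqrt{2\pi}},\qquad D=2\sqrt d.$$

By Lemma 1(ii), the restrictions of $Z$ to two sets at distance greater than $D$ involve disjoint coordinates of $\zeta$. They are therefore independent.

Let $y\in T$ and $\|z\|\le3Du$, so that $y+z/u\in T^+$. Define

$$\rho_n(z)=\langle a(y),a(y+z/u)\rangle,\qquad R(z)=u\big(Z(y+z/u)-\rho_n(z)Z(y)\big).$$

The centered Gaussian field $R$ is independent of $Z(y)$, and $R(0)=0$.

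**Lemma 2.** *Uniformly in $y\in T$:*

*(i) $u^2(1-\rho_n(z))\to\frac12z^T\Lambda z$ locally uniformly, and $u^2(1-|\rho_n(z)|)\ge c\|z\|^2$ for $\|z\|\le3Du$;*

*(ii) the covariance matrix of $\xi_n=\nabla R(0)$ tends to $\Lambda$, and*

$$\Delta_n:=\max_{\|z\|\le3Du}\frac{|R(z)-\xi_n^Tz|}{(1+\|z\|)^2}=o_P(1);$$

*(iii) $R^*:=\max_{\|z\|\le\sqrt d}|R(z)|$ satisfies $\mathbb Ee^{2R^*}\le C$.*

*Proof.* Write $a(y+v)-a(y)$ as the integral of a directional derivative along a segment. Lemma 1(iii) then gives the first of the following relations, and it gives the second directly. Both hold uniformly for $\|v\|\le3D$:

$$\begin{aligned}2-2\rho_n(uv)&=\|a(y+v)-a(y)\|^2=\|\psi_v-\psi\|_2^2+o(1)\|v\|^2,\\ 2+2\rho_n(uv)&=\|a(y+v)+a(y)\|^2=\|\psi_v+\psi\|_2^2+o(1).\end{aligned}$$

We have $\|\psi_v-\psi\|_2^2\sim v^T\Lambda v$ as $v\to0$. Also $\psi_v\ne\pm\psi$ for $v\ne0$, since $\psi$ has compact support. Assertion (i) follows by compactness.

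Let $\Pi$ be the orthogonal projection onto $a(y)^\perp$. Then

$$\partial_jR(z)=\langle\Pi\,\partial_ja(y+z/u),\zeta\rangle.$$

As $\|a\|\equiv1$, the projection fixes $\partial_ja(y)$. So Lemma 1(iii) gives $\operatorname{Cov}\xi_n\to\Lambda$ and

$$\operatorname{Var}\big(\partial_jR(z)-\partial_jR(0)\big)\le\|(\partial_j\psi)(\cdot-z/u)-\partial_j\psi\|_2^2+o(1). \tag{4}$$

The right side is uniformly bounded and tends to zero for each fixed $z$.

We use Morrey's inequality with $p=d+1$ (Evans and Gariepy, 1992, Section 4.5.3): if $\varphi$ is $C^1$ on the ball $\{\|v\|\le\|z\|\}$, then

$$|\varphi(z)-\varphi(0)|^p\le C\|z\|\int_{\|v\|\le\|z\|}\|\nabla\varphi(v)\|^p\,dv,$$

where $C$ depends only on $d$. For $\varphi(z)=R(z)-\xi_n^Tz$ it yields

$$\mathbb E\Delta_n^p\le C\int_{\|v\|\le3Du}\frac{\mathbb E\|\nabla R(v)-\xi_n\|^p}{(1+\|v\|)^{2d+1}}\,dv.$$

The vector in the numerator is centered Gaussian, so the integral tends to zero by (4) and dominated convergence. This proves (ii). For $\varphi=\sinh R$ the inequality yields

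$$\mathbb E\sinh^pR^*\le C\int_{\|v\|\le\sqrt d}\mathbb E\big[\cosh^p(R(v))\,\|\nabla R(v)\|^p\big]\,dv\le C,$$

because $R(v)$ and $\nabla R(v)$ are centered Gaussian with bounded variances on this ball. Since $p\ge2$, (iii) follows. □

We now define the events to be counted. Divide each edge of $T$ into equal parts, their number being the integer part of $u$ times its length. This gives closed cells $Q_1,\dots,Q_J$ with sides $(1+o(1))/u$, and

$$J\sim(1-2\delta)^du^d/H.$$

Two cells are *neighbors* if their centers are at distance at most $2D$; in particular, a cell is its own neighbor. Let $M_j=\max_{Q_j}|Z|$ and

$$A_j=\{M_j>u\}\cap\{M_j\ge M_i\text{ for every neighbor }Q_i\text{ of }Q_j,\text{ strictly if }i<j\}.$$

A cell is *interior* if its center is at distance at least $1$ from the boundary of $T$. All edges of $T$ tend to infinity, so all but $o(J)$ cells are interior.

**Lemma 3.** *For every cell, $\mathbb P(M_j>u)\le C\nu_n$. Uniformly over interior cells,*

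$$\mathbb P(A_j)\sim\nu_n(2\pi)^{-d/2}\sqrt{\det\Lambda}.$$

*Proof.* Let $y$ be the center of $Q_j$. The variable $S=u(|Z(y)|-u)$ has density $\nu_ne^{-w-w^2/(2u^2)}$ on $w>-u^2$. The field $R$ is symmetric in law and independent of $Z(y)$. Given $S=w$, the field $u(|Z(y+z/u)|-u)$ is therefore distributed as

$$X(z)=|(u^2+w)\rho_n(z)+R(z)|-u^2.$$

Note that $X(0)=w$ and

$$X(z)\le w-(u^2+w)(1-|\rho_n(z)|)+|R(z)|. \tag{5}$$

In the variable $z$ the cell lies in the ball of radius $\sqrt d$, where $X\le w+R^*$. By Lemma 2(iii) and Markov's inequality,

$$\mathbb P(A_j\mid S=w)\le\mathbb P(M_j>u\mid S=w)\le\min(1,Ce^{2w}). \tag{6}$$

The right side is integrable against $e^{-w}dw$, which proves the first assertion.

For the second, take any sequence of interior cells and fix $w$. In the variable $z$ the cell tends to $Q=[-\frac12,\frac12]^d$. The union $\mathcal U$ of its neighbors contains the ball of radius $u$ and lies in the ball of radius $3Du$. By (5) and Lemma 2, with probability tending to one,

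$$X(z)\le w+1+\|\xi_n\|\|z\|-c\|z\|^2\qquad\text{for all }z\in\mathcal U.$$

As $X(0)=w$, all maximizers of $X$ over $\mathcal U$ lie in a ball of radius $O_P(1)$. On every fixed ball, Lemma 2 gives the uniform approximation

$$X(z)=w+\xi_n^Tz-\tfrac12z^T\Lambda z+o_P(1).$$

This strictly concave quadratic has its vertex at $\Lambda^{-1}\xi_n=O_P(1)$. Hence all maximizers lie within $o_P(1)$ of $\Lambda^{-1}\xi_n$, and

$$\max_{\mathcal U}X=w+q(\xi_n)+o_P(1),\qquad\text{where }q(\xi)=\tfrac12\xi^T\Lambda^{-1}\xi.$$

For $A_j$ to occur it is necessary that this maximum be positive and that some maximizer lie in the cell. It is sufficient that the maximum be positive and that all maximizers lie in the open cell. Since $\xi\sim\mathcal N(0,\Lambda)$ has a density, we conclude that

$$\mathbb P(A_j\mid S=w)\to\mathbb P\big(\xi\in\Lambda Q,\ w+q(\xi)>0\big).$$

By (6), dominated convergence and Fubini's theorem,

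$$\frac{\mathbb P(A_j)}{\nu_n}\to\mathbb E\big[e^{q(\xi)}\mathbf 1\{\xi\in\Lambda Q\}\big]=\int_{\Lambda Q}\frac{dv}{(2\pi)^{d/2}\sqrt{\det\Lambda}}=\frac{\sqrt{\det\Lambda}}{(2\pi)^{d/2}}.\qquad\square$$

**Lemma 4.** $\mathbb P(M(\zeta)\le u)\to e^{-2e^{-\kappa}}$.

*Proof.* By considering the first cell in which the global maximum is attained, we see that $\{M(\zeta)>u\}=\bigcup_jA_j$. Put $p_j=\mathbb P(A_j)$. The definition of $l_n$ gives

$$u^2/2=\log(C_d/H)+(d-1)\log u+\kappa+o(1).$$

Hence $J\nu_n=O(1)$, and Lemma 3 yields $\max_jp_j\to0$ and

$$\sum_jp_j\sim2C_dH^{-1}u^{d-1}e^{-u^2/2}\to2e^{-\kappa}. \tag{7}$$

Let $i\ne j$. If $Q_i$ and $Q_j$ are neighbors, then $A_i$ and $A_j$ are disjoint. If they are not, then $M_i$ and $M_j$ are independent. In both cases,

$$\mathbb P(A_i\cap A_j)+p_ip_j\le C\nu_n^2. \tag{8}$$

Let $I_j=\prod_{i\le j}(1-\mathbf 1_{A_i})$, with $I_0=1$. Let $\mathcal I_j$ be the set of the $O(u^d)$ indices $i<j$ for which the centers of $Q_i$ and $Q_j$ are at distance at most $6D$. Deleting the factors with $i\in\mathcal I_j$ from $I_{j-1}$ gives a variable $I'_{j-1}$ that is independent of $A_j$ and satisfies $0\le I'_{j-1}-I_{j-1}\le\sum_{i\in\mathcal I_j}\mathbf 1_{A_i}$. By (8),

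$$|\mathbb EI_j-(1-p_j)\mathbb EI_{j-1}|=\big|\mathbb E\big[(\mathbf 1_{A_j}-p_j)(I'_{j-1}-I_{j-1})\big]\big|\le Cu^d\nu_n^2.$$

Iterating this bound, we obtain

$$\Big|\mathbb P(M(\zeta)\le u)-\prod_j(1-p_j)\Big|\le CJu^d\nu_n^2=O(u^d\nu_n)\to0.$$

The assertion now follows from (7). □

**Lemma 5.** *The variables $l_n(M(\varepsilon)-l_n)$ and $l_n(M(\zeta)-l_n)$ have the same limit law.*

*Proof.* The second variable has a limit law by Lemma 4. Note that $l_n^2=O(\log n)$.

*Truncation.* Put $\tau_n=N^{1/r}$. Since $\mathbb E|\varepsilon_{\mathbf i}|^r<\infty$,

$$\mathbb P\big(\max_{\mathbf i}|\varepsilon_{\mathbf i}|>\tau_n\big)\le N\,\mathbb P(|\varepsilon_{\mathbf i}|^r>N)\to0.$$

Write $\varepsilon_{\mathbf i}\mathbf 1\{|\varepsilon_{\mathbf i}|\le\tau_n\}=\mu_n+\sigma_n\bar\varepsilon_{\mathbf i}$, where $\sigma_n>0$ and $\bar\varepsilon_{\mathbf i}$ has mean zero and variance one. The moment condition gives

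$$|\mu_n|\le C\tau_n/N,\qquad|1-\sigma_n^2|\le C\tau_n^2/N,\qquad|\bar\varepsilon_{\mathbf i}|\le2\tau_n.$$

As $\sum_{\mathbf i}|a_{\mathbf i}(y)|\le\sqrt N$, we have $M(\varepsilon)=\sigma_nM(\bar\varepsilon)+O_P(\tau_n/\sqrt N)$. Here $\tau_n/\sqrt N$ is a negative power of $n$, so passing from $\varepsilon$ to $\bar\varepsilon$ affects neither the existence nor the form of the limit law. The same holds for $\zeta$ and its truncated, standardized version $\bar\zeta$.

*Smoothing.* Let $e\in[-2\tau_n,2\tau_n]^N$. By Lemma 1(ii), the function $\langle a(\cdot),e\rangle$ has Lipschitz constant at most $CN\tau_nm^{-1/2}\le N$. The edges of $T$ are at most $n$, so $T$ has a $1/(nN)$-net with $n^{O(1)}$ points. Let $\mathcal A$ consist of the vectors $\pm a(y)$ with $y$ in this net, and put

$$\beta=\log^2n,\qquad F(e)=\frac1\beta\log\sum_{a\in\mathcal A}\exp(\beta\langle a,e\rangle).$$

Then $|F(e)-M(e)|\le1/n+\beta^{-1}\log|\mathcal A|=o(1/l_n)$. It therefore suffices to show that $\mathbb EG(\bar\varepsilon)-\mathbb EG(\bar\zeta)\to0$ for $G=\chi(l_n(F-l_n))$, where $\chi$ is any bounded function with three bounded continuous derivatives.

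Let $\pi_e$ be the probability on $\mathcal A$ with weights proportional to $\exp(\beta\langle a,e\rangle)$, and put

$$\lambda_{\mathbf i}(e)=\sum_{a\in\mathcal A}\pi_e(a)|a_{\mathbf i}|^3.$$

For $j=1,2,3$, the derivative $\partial_{\mathbf i}^jF$ equals $\beta^{j-1}$ times the mean, the variance and the third central moment of $a_{\mathbf i}$ under $\pi_e$, respectively. Thus $|\partial_{\mathbf i}^jF|\le C\beta^{j-1}\lambda_{\mathbf i}^{j/3}$. Since $l_n\le\beta$, and since every $a\in\mathcal A$ is a unit vector with entries $O(m^{-1/2})$,

$$|\partial_{\mathbf i}^3G|\le C\beta^3\lambda_{\mathbf i},\qquad\sum_{\mathbf i}\lambda_{\mathbf i}\le Cm^{-1/2}. \tag{9}$$

Moving one coordinate of $e$ within $[-2\tau_n,2\tau_n]$ changes each $\pi_e(a)$, and hence $\lambda_{\mathbf i}(e)$, by a factor of at most $\exp(C\beta\tau_nm^{-1/2})\le2$.

*Replacement.* For $\theta\in[0,1]$, let $e(\theta)$ be independent of $\bar\varepsilon$ and $\bar\zeta$ and have independent coordinates with the mixture law $\theta\mathcal L(\bar\varepsilon_{\mathbf i})+(1-\theta)\mathcal L(\bar\zeta_{\mathbf i})$. Write $G_{\mathbf i}(v)$ for the value of $G$ at $e(\theta)$ with coordinate $\mathbf i$ replaced by $v$. Differentiating the product measure gives

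$$\frac d{d\theta}\mathbb EG(e(\theta))=\sum_{\mathbf i}\mathbb E\big[G_{\mathbf i}(\bar\varepsilon_{\mathbf i})-G_{\mathbf i}(\bar\zeta_{\mathbf i})\big].$$

Expand $G_{\mathbf i}$ at zero. The terms of order at most two cancel in expectation, because the first two moments agree. The third absolute moments of $\bar\varepsilon_{\mathbf i}$ and $\bar\zeta_{\mathbf i}$ are at most $2\tau_n$. By (9), the observation following it and Assumption 3(ii),

$$\Big|\frac d{d\theta}\mathbb EG(e(\theta))\Big|\le C\beta^3\tau_n\,\mathbb E\sum_{\mathbf i}\lambda_{\mathbf i}(e(\theta))\le CN^{1/r}m^{-1/2}\log^6n\to0.$$

Integration over $\theta$ completes the proof. □

**Proof of Theorem 1.** We have $\hat f_n(x)-\mathbb E\hat f_n(x)=\|W(x)\|\langle a(y),\varepsilon\rangle$. By Lemma 1(i), the supremum in the theorem equals $(1+O(\eta_n))M(\varepsilon)$. By Lemmas 4 and 5, $l_n(M(\varepsilon)-l_n)$ converges in law, with the continuous limiting distribution function $\exp(-2e^{-\kappa})$. The factor $1+O(\eta_n)$ changes this variable by $O_P(\eta_nl_n^2)$, which is $o_P(1)$ by Assumption 3(i). □

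**Proof of Corollary 1.** We use the standard bias bound (Tsybakov, 2009, Section 1.6). The definition of the weights gives $\sum_{\mathbf i}W_{\mathbf i}(x)U(y_{\mathbf i}-y)=U(0)$, so they reproduce polynomials of degree at most $k$. By Lemma 1(i) and (ii), $\sum_{\mathbf i}|W_{\mathbf i}(x)|\le C$, and only points with $\|t_{\mathbf i}-x\|_\infty\le h_{\max}$ contribute. Taylor's formula therefore yields

$$\sup_{x\in[\delta,1-\delta]^d}|\mathbb E\hat f_n(x)-f(x)|\le Ch_{\max}^{k+\vartheta}=o\Big(\frac1{l_n\sqrt m}\Big).$$

Thus Theorem 1 remains true with $f$ in place of $\mathbb E\hat f_n$. Taking $\kappa=\kappa_\alpha$ gives the assertion. □
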